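\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The Guaranteed Efficiency Gain From Over-Identifying Constraints In Partially Identified Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luo, Bouchard-C\^ot\'e, Cohen Freue and Gustafson (2016) observed that equality constraints on a partially identified model improve efficiency when they outnumber the unidentified parameters. Their theory is pointwise and rests on rank conditions. We determine how much improvement can be guaranteed without such conditions. Suppose the constraints confine an $r$-dimensional normal mean to an algebraic variety of dimension $m$, codimension $k\ge1$ and degree $D$. The unconstrained estimator has risk $r$. We construct estimators whose risks on the variety are at most $m+4\log D$ and $r-\frac12kD^{-2/k}$, whatever its singularities, curvature or size. Neither the constant $4$ nor the constant $\frac12$ can be improved by more than a factor of two. The first bound is a case of a sharp oracle inequality for any list of possibly false polynomial constraints. When $k\ge3$, half of the second gain is attained by an estimator that beats the unconstrained one even if the constraints fail. The constrained maximum likelihood estimator has no such guarantee, as its risk can be close to $4r$. Our estimators average over the complex solutions of the constraints, and their bounds carry over to regular parametric models in large samples.

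\medskip
\noindent Keywords: Partially identified models; Over-identification; Minimax risk; Oracle inequality; Algebraic variety.

\medskip
\noindent MSC2020: 62F30 (Primary); 62C20, 62F12, 62R01.
\end{abstract}

\section{Introduction}

When a study records less than the investigator would like, the data often determine only part of the parameter vector \cite{Manski}. In a transparent parameterization \cite{GGSJHJL}, the parameter splits into a part $\phi$ that fixes the distribution of the data and a part $\psi$ that does not enter the likelihood. Assumptions made in order to identify $\psi$ may also restrict $\phi$. One would then hope to be repaid with a better estimate of $\phi$.

Luo et al.\ \cite{Luo} studied this question by extending the theory of Aitchison and Silvey \cite{AS}. They concluded that efficiency improves when there are more constraints than unidentified parameters, and does not when the two numbers agree. Chen and Santos \cite{CS} link over-identification to efficiency in regular semiparametric models, and Hansen \cite{Hansen} studies shrinkage towards smooth constraints that may be false. These analyses replace the model by its tangent approximation at a fixed point. That step is not uniformly accurate near parameter values at which the constraints stop identifying $\psi$, and such values are present in standard missing data models.

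For linear constraints a finite-sample theory exists. George \cite{George} constructed minimax estimators that shrink towards several subspaces. Leung and Barron \cite{LB} proved that a mixture of the projections on $D$ subspaces has risk within $4\log D$ of the best projection, and Dalalyan and Salmon \cite{DS} extended this to affine estimators. For curved sets one can use exponential weighting with a proper prior \cite{DT}, or covering numbers of varieties \cite{ZK}. These tools bound the risk by the dimension of the set times a constant or logarithmic factor. Such a bound cannot detect the effect of a few constraints on many parameters, since it exceeds the risk of ignoring them.

Here we show that polynomial over-identifying constraints always yield a uniform gain, and we find its worst-case size. On a variety of dimension $m$, codimension $k$ and degree $D$, the minimax risk for an $r$-dimensional normal mean is at most
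\[
\min\Big\{\,m+4\log D,\ \ r-\tfrac12\,kD^{-2/k}\Big\}.
\]
Thus the inequality of Leung and Barron holds for every variety, with the same constants and with the degree in place of the number of subspaces. We know of no earlier bound for general varieties with coefficient one on the dimension.

The main device is to average over the complex solutions of the constraints, whose volume, unlike that of the real solutions, is controlled from both sides at all scales. We combine Stein's identity \cite{Stein81} with a version of Huisken's monotonicity formula \cite{Huisken} in which the real and imaginary parts have different variances. The resulting gradient inequalities are analogues of those of Li and Yau \cite{LY} and Hamilton \cite{Hamilton}. A related comparison of complex varieties with flat subspaces, for the Gaussian measure of tubes, is due to Klartag \cite{Klartag}.

We begin by formulating the problem. Next we construct the estimators, bound their risks, and pass to large samples. Examples then show that the bounds are nearly best possible and that constrained maximum likelihood does not satisfy them. We close by revisiting the distinction between just- and over-identification.

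\section{Statistical problem}

Let $\omega=(\phi,\psi)\in\R^r\times\R^q$, where the density $f(x,\phi)$ of an observation does not involve $\psi$. The additional assumptions are $t$ polynomial equations $h(\phi,\psi)=0$. Independence and no-interaction assumptions on cell probabilities can be written in this form. As in \cite{Luo}, let $J$ and $K$ be the $r\times t$ and $q\times t$ matrices of derivatives of $h$ with respect to $\phi$ and $\psi$. The rank conditions of that paper require $J$ to have rank $t$ and $K$ to have rank $q$. We do not impose them.

The assumptions restrict $\phi$ to the feasible set
\[
\cC=\{\phi\in\R^r: h(\phi,\psi)=0\text{ for some }\psi\in\R^q\},
\]
which we take to be non-empty. By a \emph{variety} we mean a non-empty algebraic set $V\subset\C^r$ whose irreducible components all have the same complex dimension $m$. Its codimension is $k=r-m$. Its degree $D$ is the number of points in which it meets a generic affine subspace of dimension $k$. Our bounds apply to any variety containing $\cC$, and Section~\ref{sec:just} explains when one can take $k=t-q$. We write $d(\phi,V)$ for the distance from $\phi$ to $V\cap\R^r$.

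Except in Section~\ref{sec:asy}, we work in the normal experiment
\[
Y=\phi+Z,\qquad Z\sim\mathcal N(0,I_r),\qquad R(\delta,\phi)=\E_\phi\|\delta(Y)-\phi\|^2 .
\]
Any known non-singular covariance, and so any sample size, reduces to this case by a linear change of variables, which preserves $m$ and $D$. The loss is then measured in the information metric. The unconstrained estimator $Y$ has risk $r$, and we define the \emph{guaranteed gain} as
\[
\Gamma(\cC)=r-\inf_\delta\sup_{\phi\in\cC}R(\delta,\phi).
\]
For an affine subspace of codimension $k$ the gain is $k$. Our aim is to find what remains of this value for non-linear constraints.

\section{The estimators and their risk}

Identify $z=u+iv\in\C^r$ with $(u,v)\in\R^{2r}$. Let $\mu$ be $2m$-dimensional Hausdorff measure on $V$. At a non-singular point of $V$, and hence $\mu$-almost everywhere, let $\Pi$ be the orthogonal projection on the tangent space. We use two classical facts.
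\begin{enumerate}
\item[($\mathcal V1$)] A ball of radius $\rho$ has $\mu$-measure at most $D\pi^m\rho^{2m}/m!$. If its center lies on $V$, its measure is at least $\pi^m\rho^{2m}/m!$. These bounds go back to Lelong and Stoll; see \cite{Chirka}.
\item[($\mathcal V2$)] For every smooth vector field $X$ on $\R^{2r}$ with compact support and Jacobian matrix $X'$, we have $\int\mathrm{tr}(\Pi X')\,d\mu=0$. This is the vanishing of the first variation of area, which holds because complex varieties minimize area \cite[5.4.19]{Federer}.
\end{enumerate}
By ($\mathcal V1$) and a cut-off, ($\mathcal V2$) also holds when $X$ and $X'$ have Gaussian decay.

Each of our estimators has the form $\delta(y)=y-\nabla U(y)$, where the potential $U$ is smooth and its first two derivatives grow polynomially. Stein's identity \cite{Stein81} then gives
\begin{equation}\label{eq:stein}
R(\delta,\phi)=r-\E_\phi\,\cG U(Y),\qquad \cG U=2\Delta U-\|\nabla U\|^2 .
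\end{equation}
The operator $\cG$ is concave: $\cG(\int U_a\,d\nu(a))\ge\int\cG U_a\,d\nu(a)$ for a probability measure $\nu$.

\subsection{Gaussian averages over the complex solutions}

For $y\in\R^r$ and $a,b>0$, define
\[
Q=\frac{\|u-y\|^2}{2a}+\frac{\|v\|^2}{2b},\qquad
\Theta(y,a,b)=\frac{1}{(2\pi)^m(ab)^{m/2}}\int_V e^{-Q}\,d\mu,\qquad g=\log\frac D\Theta .
\]
By ($\mathcal V1$), $\Theta$ is finite, positive and smooth. Let $\av{\cdot}$ denote expectation under the probability measure proportional to $e^{-Q}\mu$. The symbols $\nabla$, $\nabla^2$ and $\Delta$ always refer to $y$.

When $a=b$ the integrand is a decreasing function of $\|z-y\|$. Integrating ($\mathcal V1$) over its level sets gives
\begin{equation}\label{eq:iso}
\Theta(y,a,a)\le D\ \text{ for all }y,\qquad \Theta(y,a,a)\ge1\ \text{ for }y\in V\cap\R^r .
\end{equation}

\begin{lemma}\label{lem:g}
The function $g$ has the following properties.
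\begin{enumerate}
\item[(i)] $\Delta g=2\partial_ag+\|\nabla g\|^2+k/a$, and $\nabla^2g\preceq I_r/a$.
\item[(ii)] $\partial_ag+\partial_bg\le-\frac12\|\nabla g\|^2$.
\item[(iii)] $g\ge\frac a2\|\nabla g\|^2\ge0$.
\item[(iv)] For $a\ge1$ and $1\le b\le3$,
\[
g+|\partial_bg|+a\big(|\partial_ag|+\|\nabla g\|^2+\|\nabla^2g\|\big)\le C(1+\|y\|^2+\log a),
\]
where $C$ depends only on $r$, $D$ and the distance from $0$ to $V$ in $\C^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiation under the integral gives
\begin{equation}\label{eq:der}
\begin{aligned}
\nabla g&=\frac{y-\av u}{a}, &\qquad \nabla^2g&=\frac{I_r}{a}-\frac{\mathrm{Cov}(u)}{a^2},\\
\partial_ag&=\frac m{2a}-\frac{\av{\|u-y\|^2}}{2a^2}, &\qquad \partial_bg&=\frac m{2b}-\frac{\av{\|v\|^2}}{2b^2}.
\end{aligned}
\end{equation}
Since $r-m=k$, these identities imply (i).

For (ii), let $\xi=((u-y)/a,\,v/b)$ be the gradient of $Q$ in $(u,v)$. Applying ($\mathcal V2$) to $e^{-Q}$ times a constant vector gives $\av{\Pi\xi}=0$. Each tangent space is complex, so it has a real orthonormal basis $e_1,ie_1,\dots,e_m,ie_m$. Multiplication by $i$ exchanges the norms of the real and imaginary parts. Each pair $e_j,ie_j$ therefore contributes $1/a+1/b$ to $\mathrm{tr}(\Pi\xi')$. Applying ($\mathcal V2$) to $e^{-Q}\xi$ now gives
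\[
\av{\|\Pi\xi\|^2}=\frac ma+\frac mb .
\]
By \eqref{eq:der} and Jensen's inequality,
\[
-2(\partial_ag+\partial_bg)=\av{\|\xi\|^2}-\av{\|\Pi\xi\|^2}
=\av{\|\xi-\Pi\xi\|^2}\ge\|\av\xi\|^2\ge\|\nabla g\|^2 .
\]

For (iii), note that by (ii) the function $\Theta(y,a+\tau,b+\tau)$ is non-decreasing in $\tau$. With $c=\max(a,b)$ and $\tau>0$, it follows that
\[
\Theta(y,a,b)\le\Theta(y,a+\tau,b+\tau)\le\frac{(c+\tau)^m}{\{(a+\tau)(b+\tau)\}^{m/2}}\,\Theta(y,c+\tau,c+\tau).
\]
Letting $\tau\to\infty$ and using \eqref{eq:iso}, we obtain $\Theta\le D$, that is, $g\ge0$. The Hessian bound in (i) then yields
\[
0\le g\big(y-a\nabla g(y)\big)\le g(y)-\tfrac a2\|\nabla g(y)\|^2 .
\]

For (iv), restrict the integral defining $\Theta$ to the unit ball around a point of $V$ nearest to $0$. The lower bound in ($\mathcal V1$) gives the stated bound on $g$. Next, by Jensen's inequality and $\Theta\le D$,
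\[
\av Q\le2\log\av{e^{Q/2}}=2\log\frac{2^m\,\Theta(y,2a,2b)}{\Theta(y,a,b)}\le2m\log2+2g .
\]
By \eqref{eq:der}, each remaining term in (iv) is at most a constant times $1+\av Q$.
\end{proof}

Part (iv) justifies the uses of \eqref{eq:stein}, and the exchanges of derivatives and integrals, made below. The next lemma shows that noise in the data can be offset by an equal increase in the imaginary variance.

\begin{lemma}\label{lem:mean}
For every $\phi\in\R^r$ and $1\le a\le2$,
\[
\E_\phi\,g(Y,a,a+1)\le\log D+\frac{k+d(\phi,V)^2}{2a}.
\]
\end{lemma}

\begin{proof}
Parts (i) and (ii) of Lemma~\ref{lem:g} give $\partial_bg+\frac12\Delta g\le k/(2a)$. Hence, for $0<\tau<1$,
\[
\frac{d}{d\tau}\,\E\,g(\phi+\sqrt\tau Z,a,a+\tau)
=\E\,\big(\tfrac12\Delta g+\partial_bg\big)(\phi+\sqrt\tau Z,a,a+\tau)\le\frac k{2a},
\]
and so $\E_\phi\,g(Y,a,a+1)\le g(\phi,a,a)+k/(2a)$.

To bound $g(\phi,a,a)$, take $\phi_0\in V\cap\R^r$ and $0<\epsilon<a$. Let $y(\tau)$ move at constant velocity $\dot y$ from $\phi_0$ at time $\epsilon$ to $\phi$ at time $a$. By Lemma~\ref{lem:g}(ii),
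\[
\frac d{d\tau}\,g(y(\tau),\tau,\tau)\le\dot y^T\nabla g-\tfrac12\|\nabla g\|^2\le\tfrac12\|\dot y\|^2 .
\]
By \eqref{eq:iso}, $g(\phi_0,\epsilon,\epsilon)\le\log D$. Thus $g(\phi,a,a)\le\log D+\|\phi-\phi_0\|^2/\{2(a-\epsilon)\}$. Let $\epsilon\to0$ and minimize over $\phi_0$.
\end{proof}

\subsection{Risk bounds}

An investigator may entertain several identifying assumptions without being sure of any \cite{Gustafson20}. We therefore allow a finite list of varieties $V_j$, with dimensions $m_j$, codimensions $k_j$, degrees $D_j$ and associated functions $g_j$. Choose weights $p_j>0$ that sum to one, and put
\[
U_{j,a}(y)=a\,g_j(y,a,3)+m_j,\qquad
U_a=-a\log\sum_jp_je^{-U_{j,a}/a},\qquad w(a)=\tfrac12e^{-(a-2)/2}.
\]
Our first estimator is
\[
\delta_1(y)=y-\int_2^\infty\nabla U_a(y)\,w(a)\,da .
\]
For a single variety, \eqref{eq:der} shows that $\delta_1(y)=\int_2^\infty\av u\,w(a)\,da$. It is then the posterior mean of the real part $u$ under the prior $e^{-\|v\|^2/6}\mu$, with the likelihood raised to the power $1/a$, averaged over $a\sim2+\chi^2_2$.

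\begin{theorem}\label{thm:oracle}
For every $\phi\in\R^r$,
\[
R(\delta_1,\phi)\le\min_j\Big\{d(\phi,V_j)^2+m_j+4\log\frac{D_j}{p_j}\Big\}.
\]
In particular, if $\cC\subset V$ then $\Gamma(\cC)\ge k-4\log D$.
\end{theorem}

\begin{proof}
Let $a\ge2$. By parts (i) and (iii) of Lemma~\ref{lem:g},
\begin{align}
\cG U_{j,a}&=2k_j+4a\,\partial_ag_j-a(a-2)\|\nabla g_j\|^2\nonumber\\
&\ge2k_j+4a\,\partial_ag_j-2(a-2)g_j
\;=\;2r+4\,\partial_aU_{j,a}-2U_{j,a}.\label{eq:one}
\end{align}

We show next, by a computation like that in \cite{LB}, that $U_a$ satisfies the same inequality. The numbers $\pi_j=p_j\exp\{(U_a-U_{j,a})/a\}$ sum to one, and $\nabla U_a=\sum_j\pi_j\nabla U_{j,a}$. Put
\[
\sigma=\sum_j\pi_j\|\nabla U_{j,a}-\nabla U_a\|^2\ge0,\qquad \kappa=\sum_j\pi_j\log\frac{\pi_j}{p_j}\ge0 .
\]
Direct calculation gives
\[
\cG U_a=\sum_j\pi_j\,\cG U_{j,a}+\Big(1-\frac2a\Big)\sigma,\qquad
U_a=\sum_j\pi_jU_{j,a}+a\kappa,\qquad
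\partial_aU_a=\sum_j\pi_j\,\partial_aU_{j,a}+\kappa .
\]
Together with \eqref{eq:one}, these identities imply
\[
\cG U_a\ge2r+4\,\partial_aU_a-2U_a+(2a-4)\kappa\ge2r+4\,\partial_aU_a-2U_a .
\]

Since $w'=-w/2$, we have $w\,(4\,\partial_aU_a-2U_a)=4\,\partial_a(wU_a)$. Also $wU_a\to0$ as $a\to\infty$, by Lemma~\ref{lem:g}(iv). The concavity of $\cG$ therefore gives
\[
\cG\Big(\int_2^\infty U_a\,w(a)\,da\Big)\ge2r-2U_2 ,
\]
and by \eqref{eq:stein}, $R(\delta_1,\phi)\le2\,\E_\phi U_2(Y)-r$. For each $j$ we have $U_2\le U_{j,2}+2\log(1/p_j)$. Lemma~\ref{lem:mean} with $a=2$ now yields
\[
R(\delta_1,\phi)\le4\log D_j+k_j+d(\phi,V_j)^2+2m_j+4\log(1/p_j)-r .
\]
As $k_j+m_j=r$, this is the stated bound.
\end{proof}

Theorem~\ref{thm:oracle} promises no gain when $4\log D\ge k$, as happens with a single non-linear restriction. A more cautious estimator covers this case. For a single variety with $k\ge1$, set
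\[
A=e^2D^{2/k},\qquad \delta_2(y)=y-\frac2{A-1}\int_1^A\nabla g(y,a,2)\,da .
\]

\begin{theorem}\label{thm:gain}
For every $\phi\in V\cap\R^r$,
\[
R(\delta_2,\phi)\le r-\frac{4k}{A-1}\le r-\tfrac12\,kD^{-2/k}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:g}(i), $\cG(2g)=8\,\partial_ag+4k/a$. Average this over $a\in[1,A]$, and use \eqref{eq:stein}, the concavity of $\cG$, and $g(y,A,2)\ge0$. We obtain
\[
r-R(\delta_2,\phi)\ge\frac{4k\log A-8\,\E_\phi\,g(Y,1,2)}{A-1}.
\]
Here $4k\log A=8k+8\log D$, while Lemma~\ref{lem:mean} gives $8\,\E_\phi\,g(Y,1,2)\le8\log D+4k$. Finally, $4/e^2>1/2$.
\end{proof}

With three or more restrictions, a uniform gain can be had at no cost when the assumptions are wrong. For $k\ge3$, define
\[
F_a(y)=a^{-k/2}e^{-g(y,a,2)},\qquad N_a(y)=\int_a^\infty F_c(y)\,dc,
\]
\[
\delta_3(y)=y+\nabla\log N_1(y)+\frac1{A-1}\int_1^A\nabla\log N_a(y)\,da .
\]

\begin{theorem}\label{thm:stein}
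If $k\ge3$, then $R(\delta_3,\phi)<r$ for every $\phi\in\R^r$, and
\[
R(\delta_3,\phi)\le r-\tfrac14\,kD^{-2/k}\qquad\text{for every }\phi\in V\cap\R^r .
\]
\end{theorem}

\begin{proof}
Since $g\ge0$, we have $F_a\le a^{-k/2}$ and $N_a\le2a^{1-k/2}$. By Lemma~\ref{lem:g}(iv), the first two $y$-derivatives of $F_a$ are bounded by a constant times $(1+\|y\|^2)F_a$, uniformly in $a\ge1$. So $N_a$ may be differentiated under the integral, and the first two derivatives of $\log N_a$ grow polynomially.

Lemma~\ref{lem:g}(i) is equivalent to the heat equation $\partial_aF_a=\frac12\Delta F_a$. Hence $\Delta N_a=-2F_a$, and
\[
\cG(-2\log N_a)=-\frac{4\Delta N_a}{N_a}=\frac{8F_a}{N_a}=-8\,\partial_a\log N_a>0 .
\]
The potential $U$ of $\delta_3$ is a mixture of the functions $-2\log N_a$, with mass $\frac12$ at $a=1$ and mass $\frac12$ spread uniformly over $[1,A]$. By concavity,
\[
\cG U\ge\frac4{A-1}\Big\{\frac{(A-1)F_1}{N_1}+\log\frac{N_1}{N_A}\Big\}>0,
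\]
which proves the first claim. By the inequality $x\ge1+\log x$, the expression in braces is at least
\[
1+\log\frac{(A-1)F_1}{N_A}\ge1+\log\frac{A-1}{2A}+\frac k2\log A-g(y,1,2).
\]
The first two terms on the right have a positive sum, because $A\ge e^2$. For $\phi\in V\cap\R^r$, Lemma~\ref{lem:mean} shows that the last two have expectation at least $k/2$. The gain is thus at least $2k/(A-1)\ge\frac14kD^{-2/k}$.
\end{proof}

The condition $k\ge3$ cannot be dropped. If $V$ is a point and $r=k\le2$, the estimator $Y$ is admissible \cite{Stein56}.

\subsection{Asymptotic distributions}\label{sec:asy}

We return to $n$ observations from $f(x,\phi)$. Fix $\phi^*$, let $B$ be the Fisher information there, assumed positive definite, and suppose the following.
\begin{enumerate}
\item[($\mathcal A$)] There are independent statistics $\hat\phi_n$ and $\hat B_n$, with $\hat B_n$ positive definite, such that under any true values $\phi_n\to\phi^*$ we have $\sqrt n(\hat\phi_n-\phi_n)\stackrel d\to\mathcal N(0,B^{-1})$ and $\hat B_n\stackrel p\to B$.
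\end{enumerate}
This condition concerns the unconstrained model only. In the usual regular models it is met by estimating the information from the first $\lfloor\sqrt n\rfloor$ observations and computing the unconstrained maximum likelihood estimate from the rest.

Put $S_n=\sqrt n\,\hat B_n^{1/2}$. Let $\delta$ be one of $\delta_1,\delta_2,\delta_3$, built from the varieties $S_nV_j$ or $S_nV$, and define $\tilde\phi_n=S_n^{-1}\delta(S_n\hat\phi_n)$.

\begin{theorem}\label{thm:asy}
Assume ($\mathcal A$).
\begin{enumerate}
\item[(i)] Let $\phi_n\to\phi^*$. Let $R_n$ be the bound that the corresponding Theorem~\ref{thm:oracle}, \ref{thm:gain} or \ref{thm:stein} gives at $\phi_n$, with squared distances measured by the matrix $nB$. For every $M>0$,
\[
\limsup_n\E_{\phi_n}\min\big\{M,\ n(\tilde\phi_n-\phi_n)^TB(\tilde\phi_n-\phi_n)\big\}\le\limsup_nR_n .
\]
\item[(ii)] Let $\delta=\delta_1$ be built from one variety $V$ that is invariant under complex conjugation. Suppose the true value $\phi^*$ is a non-singular point of $V$, with real tangent space $\mathcal T$. Then
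\[
\sqrt n(\tilde\phi_n-\phi^*)\stackrel d\to\mathcal N(0,B^{-1/2}PB^{-1/2}),
\]
where $P$ is the orthogonal projection on $L=B^{1/2}\mathcal T$.
\end{enumerate}
\end{theorem}

\begin{proof}
By independence we may condition on $\hat B_n$. Skorokhod's representation and Fatou's lemma for bounded functions then reduce both parts to the case of a deterministic sequence $\hat B_n\to B$. In that case $\zeta_n=S_n(\hat\phi_n-\phi_n)\stackrel d\to Z$. Our constructions commute with real translations, so
\[
S_n(\tilde\phi_n-\phi_n)=\delta^{(n)}(\zeta_n),
\]
where $\delta^{(n)}(y)=y-\nabla U^{(n)}(y)$ is built from the varieties $S_n(V_j-\phi_n)$.

For (i), we may assume that $R_n$ is bounded. The finite-sample theorems give $\E\|\delta^{(n)}(Z)\|^2\le R_n+o(1)$. Moreover $\nabla^2U^{(n)}\preceq2I_r$ for all three estimators, by Lemma~\ref{lem:g}(i) and the fact that mixtures of log-convex functions are log-convex. So the functions $W_n(y)=\|y\|^2-U^{(n)}(y)$ are convex, and their gradients are bounded in $L^2$ on every ball. After we subtract constants, Poincar\'e's inequality bounds the $W_n$ themselves in $L^2$ on every ball.

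Every subsequence therefore has a further subsequence along which $W_n$ converges locally uniformly to a convex function $W$. At each point $y$ where $W$ is differentiable, and hence almost everywhere, $\nabla W_n(y_n)\to\nabla W(y)$ whenever $y_n\to y$ \cite[Theorem 24.5]{Rock}. By the extended continuous mapping theorem, $\delta^{(n)}(\zeta_n)\stackrel d\to\nabla W(Z)-Z$. By Fatou's lemma, $\E\|\nabla W(Z)-Z\|^2\le\limsup_nR_n$. This proves (i).

For (ii), the varieties $S_n(V-\phi^*)$ contain $0$ and converge smoothly on compact sets to $L+iL$. With ($\mathcal V1$) controlling the tails, their functions $\Theta$ converge to $\exp\{-\|y-Py\|^2/(2a)\}$. By Lemma~\ref{lem:g}(iv) and dominated convergence, $U^{(n)}(y)$ converges to $\frac12\|y-Py\|^2$ plus a constant. The argument above then gives $\delta^{(n)}(\zeta_n)\stackrel d\to PZ$.
\end{proof}

The sequence $\phi_n$ in part (i) is arbitrary. So if ($\mathcal A$) holds throughout a compact subset of $\cC$ and the information is continuous, the gains hold uniformly on that subset. When the rank conditions hold and $k=t-q$, the space $\mathcal T$ in part (ii) is $\{x:J^Tx\in\mathrm{range}\,K^T\}$. The limiting covariance is then the matrix $\mathbf P_{11}$ found in \cite{Luo} for the constrained maximum likelihood estimator. At such points the uniform guarantee costs nothing to first order.

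\section{Example problems and sharpness of the bounds}

Suppose first that $\phi$ is a $t\times(q+1)$ matrix, with $t>q$, and that the constraints express its first column as a linear combination of the others with coefficients $\psi$. This is the form taken by instrumental variable assumptions. The matrices of rank at most $q$ form a variety with $k=t-q$ and $D=\binom tq$ \cite{Harris}. Since $D\le(et/k)^k$ and $e^4/4<14$, Theorems~\ref{thm:oracle} and \ref{thm:gain} give
\begin{equation}\label{eq:iv}
\Gamma(\cC)\ge\max\Big\{t-q-4\log\binom tq,\ \ \frac{(t-q)^3}{14\,t^2}\Big\}
\end{equation}
for every non-singular covariance of the matrix entries.

For a missing data example, take a binary response and a covariate with $t\ge3$ levels. Let $p_{0x}$, $p_{1x}$ and $p_{?x}$ be the probabilities of seeing level $x$ with a response that is zero, one or missing. Assume that missingness depends on the response but, given the response, not on the covariate. If $\psi_0$ and $\psi_1$ are the odds of being missing for the two responses, then
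\[
p_{?x}=\psi_0\,p_{0x}+\psi_1\,p_{1x},\qquad x=1,\dots,t .
\]
The matrix $K$ loses rank when the response is independent of the covariate. Requiring the cell probabilities to sum to one preserves the codimension and does not raise the degree. By Theorem~\ref{thm:asy}, the gain \eqref{eq:iv} with $q=2$ holds asymptotically, uniformly over compact sets of positive tables in the model, however weak the association. At least $t-2-8\log t$ of the nominal $t-2$ units are guaranteed.

Constraints may also be given in parametric form, $\phi=\Psi(\psi)$, with $\Psi$ a polynomial map of degree $\ell\ge1$. The closure of its complex image has dimension $m\le q$ and, by B\'ezout's inequality, degree at most $\ell^m$. Theorem~\ref{thm:oracle} then reads
\[
R(\delta_1,\phi)\le\inf_\psi\|\phi-\Psi(\psi)\|^2+q(1+4\log\ell).
\]
This covers low-rank tensor models, for instance, with no bound on $\psi$ and no identifiability condition.

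We next show that the constrained maximum likelihood estimator, which in the normal experiment is the point of $\cC$ nearest to $Y$, cannot replace our estimators.

\begin{proposition}\label{prop:mle}
For every $c<4$ there is a model with $q=1$, $t=2$, $k=1$ and $D=4$, satisfying the rank conditions at every non-zero solution, in which the constrained maximum likelihood estimator has risk greater than $cr$ at some point of $\cC$. The set $\cC$ is a cone, so the same holds at every sample size.
\end{proposition}

\begin{proof}
Write $\phi=(\phi_1,\phi')\in\R\times\R^{r-1}$. For $\epsilon>0$ and $\rho>1$, let
\[
h_1=\|\phi'\|^2-\psi^2,\qquad h_2=(\psi-\epsilon\phi_1)(\psi-\rho\epsilon\phi_1).
\]
Then $\cC$ is the union of the quadratic cones $\|\phi'\|=\epsilon|\phi_1|$ and $\|\phi'\|=\rho\epsilon|\phi_1|$. At a non-zero solution, $\phi_1$, $\phi'$ and $\psi$ are all non-zero and exactly one factor of $h_2$ vanishes. Hence $J$ has rank two and $K$ has rank one.

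Take the true value $\phi=(1/\epsilon,\eta)$ with $\|\eta\|=1$, and write $Z=(Z_1,Z')$. As $\epsilon\to0$, the cones approach cylinders of radii $1$ and $\rho$ within any fixed distance of $\phi$. If $\|\eta+Z'\|>(1+\rho)/2$, the point nearest to $Y$ lies on the outer cone for all small $\epsilon$. By Fatou's lemma, the lower limit of the risk is at least
\[
(\rho-1)^2\,\Pr\{\|\eta+Z'\|>(1+\rho)/2\}.
\]
Choose $\rho=\sqrt{c'r}$ with $\max(c,0)<c'<4$. As $r\to\infty$, the probability tends to one and $(\rho-1)^2/r\to c'$.
\end{proof}

Al-Ghattas \cite{AlG} exhibits a different risk reversal, between nested convex constraints. A true convex constraint can never do worse than no constraint, because projection on a convex set is a contraction.

We turn to the sharpness of our bounds. With $r=t$, the constraints
\[
\phi_j\,(j^q+\psi_1j^{q-1}+\dots+\psi_q)=0,\qquad j=1,\dots,t,
\]
say exactly that $\phi$ has at most $q$ non-zero entries. Here $m=q$ and $D=\binom tq$. When $q\to\infty$ and $q/t\to0$, the minimax risk is asymptotic to $2q\log(t/q)\sim2\log D$ \cite{DJHS}. So the constant $4$ in Theorem~\ref{thm:oracle} cannot be replaced by one below $2$. The corresponding statement for Theorem~\ref{thm:gain} follows from a known property of random codes (see \cite{MGS}), whose short proof we include.

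\begin{proposition}\label{prop:code}
Let $k\to\infty$ and $(\log D)/k\to\beta\in(0,\infty)$. There are sets $\cC$ of $D$ points in $\R^k$ with
\[
\Gamma(\cC)\le(1+o(1))\,kD^{-2/k}.
\]
\end{proposition}

\begin{proof}
Fix $\lambda>0$ and $\gamma_0>1$ with $\gamma_0\lambda<e^{2\beta}-1$. Draw $X_1,\dots,X_D$ independently from $\mathcal N(0,\lambda I_k)$, and choose $X$ uniformly among them. Given these points, consider the mutual information between $X$ and $\sqrt\gamma X+Z$, and the Bayes risk for estimating $X$ from that observation. Let $I(\gamma)$ and $M(\gamma)$ be their averages over the points. Then $M$ is non-increasing and $I'=M/2$ \cite{GSV}, so
\[
M(1)\ge\frac{2\{I(\gamma_0)-I(1)\}}{\gamma_0-1}.
\]
By symmetry take $X=X_1$. Let $\Lambda_j$ be the ratio of the $\mathcal N(\sqrt\gamma X_j,I_k)$ density to the $\mathcal N(0,(1+\gamma\lambda)I_k)$ density at the observation. Then
\[
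I(\gamma)=\frac k2\log(1+\gamma\lambda)-\E\log\Big(\frac1D\sum_j\Lambda_j\Big).
\]
The last expectation is an average of Kullback--Leibler divergences, so it is non-negative. Since $\E(\Lambda_j\mid X_1,Z)=1$ for $j\ne1$, Jensen's inequality bounds it by
\[
\E\log(1+\Lambda_1/D)\le\log2+\E(\log\Lambda_1-\log D)^+ .
\]
For $\gamma\le\gamma_0$ this is $o(k)$, because $\log\Lambda_1$ is a sum of $k$ independent, identically distributed terms with finite variance and mean below $\beta$. Hence
\[
\liminf\frac{M(1)}k\ge\frac1{\gamma_0-1}\log\frac{1+\gamma_0\lambda}{1+\lambda}.
\]
Letting $\gamma_0\downarrow1$ and then $\lambda\uparrow e^{2\beta}-1$, the right side tends to $1-e^{-2\beta}$. For each $k$, some configuration of points has Bayes risk, and so minimax risk, at least $M(1)$.
\end{proof}

\section{Just- and over-identified situations}\label{sec:just}

We can now state the dichotomy of \cite{Luo} in a uniform form. Let $\Gamma_n=\Gamma(\sqrt n\,\cC)$ be the guaranteed gain from $n$ observations of $\mathcal N(\phi,I_r)$.

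\begin{corollary}
Let the constraints be polynomials of degrees $\ell_1,\dots,\ell_t$.
\begin{enumerate}
\item[(i)] If $\cC$ has an interior point, then $\Gamma_n\to0$. Otherwise $\inf_n\Gamma_n>0$.
\item[(ii)] If $t>q$ and $J$ has rank $t$ at every real solution, then, whatever the rank of $K$,
\[
\Gamma_n\ge\tfrac12\,(t-q)\,(\ell_1\cdots\ell_t)^{-2/(t-q)}\qquad\text{for all }n .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
If $\cC$ has an interior point, then $\sqrt n\,\cC$ contains cubes whose sides tend to infinity, and the minimax risk over such cubes tends to $r$. Otherwise $\cC$, which is semi-algebraic by the Tarski--Seidenberg theorem, lies in the zero set of a non-zero polynomial. Theorem~\ref{thm:gain} applies with $k=1$ and a degree that does not depend on $n$.

For (ii), each real solution lies on an irreducible component of $\{h=0\}\subset\C^{r+q}$ of dimension $m=r+q-t$. By B\'ezout's inequality the degrees of these components sum to at most $\ell_1\cdots\ell_t$, and taking the closure of a linear image raises neither dimension nor degree \cite{Heintz}. Project each component to $\C^r$ and take the closure $W$. If $\dim W<m$, replace $W$ by the closure of $W+\C e$ for a generic vector $e$. This raises the dimension by one, and does not raise the degree since $W+\C e$ is a linear image of $W\times\C$. Repeating as needed and taking the union, we obtain a variety containing $\cC$ with $k=t-q$ and $D\le\ell_1\cdots\ell_t$. Apply Theorem~\ref{thm:gain}.
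\end{proof}

Counting restrictions thus tells us whether a uniform gain exists, but its size also depends on the degree. By Theorem~\ref{thm:oracle} and Proposition~\ref{prop:code}, as $k\to\infty$ the nominal gain $(1-o(1))k$ is guaranteed for all varieties of codimension $k$ and degree at most $D$ if and only if $\log D=o(k)$. When $\log D$ is proportional to $k$, the worst-case gain lies between $\frac12kD^{-2/k}$ and $(1+o(1))kD^{-2/k}$.

\section{Discussion}

Polynomial assumptions that over-identify a model can always be turned into a better estimate of its identified part, by a margin that depends only on their codimension and degree. The margin survives singularities and weak identification of $\psi$. To collect it one may have to give up constrained maximum likelihood, although $\delta_1$ has the same limit distribution at regular points.

Our results concern the total quadratic risk for $\phi$ in the information metric. They do not promise an improvement in each coordinate, and they give no bound for $\psi$, which may be unidentified at some feasible points. Our estimates need not lie in $\cC$. They are explicit integrals, but we have not studied the cost of evaluating them.

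Two questions remain open. The best constant multiplying $\log D$ in the minimax risk lies between $2$ and $4$, and we do not know its value. Also, for constraints that are analytic but not algebraic, the global volume bound in ($\mathcal V1$) fails, and a local substitute for the degree would be needed.

\end{document}
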